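# A Sharp Threshold for Local Dynamics on Weighted Even Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the even orientations of an $n\times n$ region of $\mathbb Z^2$ with free boundary, weighted by a factor $\gamma$ for each source and sink. Greenberg and Randall proved that the local Markov chain for this 8-vertex model needs exponential time when $\gamma>384$. They conjectured that a single value of $\gamma$ separates rapid from slow mixing. We prove the conjecture and show that the value is 3. The mixing time is $O(n^2\log n)$ for every fixed $0<\gamma<3$ and $e^{\Theta(n)}$ for every fixed $\gamma>3$. We do not treat $\gamma=3$.

## 1 Introduction

A local Markov chain samples from a Gibbs distribution by repeatedly resampling a small piece of the configuration. For many lattice models, its running time is believed to jump from polynomial to exponential exactly where the model orders. Couplings and contour arguments confirm this for very weak and very strong interactions, but usually leave a wide gap in between. Greenberg and Randall [10] introduced *fat contours* to prove slow mixing for independent sets on the triangular lattice and for weighted even orientations. We close the gap for the second model.

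### 1.1 Weighted even orientations

Let $L$ be an $n\times n$ region of $\mathbb Z^2$. An orientation of its internal edges is *even* if every internal vertex has even in-degree. As in [10, Section 3], nothing is required at boundary vertices. An even orientation with $S$ sources and sinks has probability proportional to $\gamma^S$. The chain $\mathcal M_8$ picks a uniformly random face and reverses the internal edges around it with the heat-bath probability.

The proof of Theorem 2 of [10] gives exponential mixing time for $\gamma>384$. That paper also notes rapid mixing for $\gamma$ close to 1. It ends by conjecturing a unique threshold, and points out that even the range $0<\gamma<1$ is open.

Baxter's solution of the 8-vertex model [4] predicts that order sets in at $\gamma=3$. Later slow mixing results of Liu [14] and of Fahrbach and Randall [9] concern the 6-vertex model. Cai, Liu, Lu and Yu [6] and Cai and Liu [5] approximate 8-vertex partition functions using a different chain, which allows defects, and holographic transformations. We know of no earlier bound for $\mathcal M_8$ that approaches 3 from either side.

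### 1.2 Our results

Let $t_{\rm mix}$ be the number of steps $\mathcal M_8$ needs to come within total variation distance $1/4$ of stationarity from the worst initial state.

**Theorem 1.** *For every $\gamma>3$ there are $c,C>0$ such that $e^{cn}\le t_{\rm mix}\le e^{Cn}$ for all large $n$.*

**Theorem 2.** *For every $0<\gamma<3$ there is $C$ such that $t_{\rm mix}\le Cn^2\log n$ for all $n\ge3$.*

We use a random-cluster representation with two interlaced layers. Such representations are known for the Ashkin–Teller model [18, 2] and for the 8-vertex model [19]. Ours is self-dual at $\gamma=3$. The sharpness method of [8], with a partition of the state space by crosses as in [10], then gives Theorem 1.

Theorem 2 faces two further obstacles. First, a circuit that cuts one layer does not cut the other, so small clusters do not by themselves screen off the boundary. We show that they do once the free energy is known to be smooth. Second, for $\gamma<1$ the representation has negative weights. We use a different coupling to the same random-cluster measure, valid when one layer has free boundary, and then show that every boundary condition produces such a boundary nearby.

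Section 2 sets up the representation and Section 3 proves Theorem 1. Section 4 establishes smoothness of the free energy. Sections 5 and 6 deduce spatial mixing, and Section 7 proves Theorem 2.

## 2 Preliminaries

The positive constants $c,C$ depend only on the fixed parameters and may change from line to line.

**Geometry.** We call the vertices of $\mathbb Z^2$ *sites*, identify faces with their centers, and use the sup norm. Shade the faces *dark* and *light* as on a chessboard. Two *diagonals* pass through each site, one joining its dark faces and one joining its light faces. The dark diagonals form a square lattice, and the light diagonals form its planar dual.

For a set $W$ of sites, $F(W)$ is the set of faces with a corner in $W$. Those that also have a corner outside $W$ form $\partial W$. Let $B_r(f)$ be the set of sites at distance less than $r$ from the face $f$, and write $B_r=B_r(o)$ for a fixed face $o$. For integer $r$, the set $\partial B_r(f)$ consists of the $8r$ faces at distance $r$ from $f$.

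**Spins.** Following [10], color an edge white if it points from an even site to an odd one, and black otherwise. An orientation is even exactly when its black edges are the edges of disagreement of some assignment $x$ of spins $\pm1$ to the faces of $L$. This assignment is unique up to a global sign. Sources and sinks are the sites where both diagonals join equal spins. So $\mathcal M_8$ is the projection, modulo the global sign, of single-spin heat-bath dynamics for
$$\pi(x)\propto\prod_s\big(1+(\gamma-1)\mathbf 1[\text{both diagonals at $s$ join equal spins}]\big),\tag{1}$$
where $s$ ranges over internal sites. We write $\sigma$ for the dark spins and $\tau$ for the light spins.

**Clusters.** Let $\rho$ be a set of *open* sites, and let $\rho_s$ be the indicator of $s\in\rho$. Both diagonals of an open site are open. The *cluster* $\mathcal C_f$ is the component of $f$ in the graph of open diagonals.

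A boundary condition $\xi$ on a finite set $W$ is a partition of $\partial W$ into classes of a single shade. For $v>0$ put
$$\phi_W^\xi(\rho)=v^{|\rho|}\,2^{k^\xi(\rho)}/Z_W^\xi(v),\qquad \rho\subseteq W,$$
where $k^\xi$ counts the clusters in $F(W)$ after each class is contracted. The *free* condition $0$ has singleton classes. The *wired* condition $1$ has one class of each shade.

For $\gamma>1$, expanding (1) shows that $\pi$ is obtained by sampling the free measure with $v=\gamma-1$ and giving the clusters independent uniform signs.

Given all other sites, the odds that $s$ is open are $v2^{-j}$, where $j$ counts the diagonals at $s$ whose ends are not otherwise connected. These odds increase with $\rho$, $\xi$ and $v$. The following facts therefore hold with their usual proofs [11, Chapters 3 and 4].

- The measures are monotonic, satisfy the FKG inequality, and increase with $\xi$ and $v$.
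- The infinite-volume limits $\phi^0$ and $\phi^1$ are translation invariant and mixing.
- There is a *pressure* $\psi$ with $\log Z_W^\xi(v)=|W|\psi(v)+O(|\partial W|)$ for rectangles $W$. It is convex in $\log v$, and $\phi^0=\phi^1$ wherever it is differentiable.

For a rectangle $W$, Euler's formula in each layer gives $k^0(\rho)=k^1(W\setminus\rho)-2|\rho|+|F(W)|-2$. This is the *duality*: under the free measure with parameter $v$, the closed sites have the wired law with parameter $4/v$. In particular,
$$\psi(v)=\psi(4/v)+\log(v/2).\tag{2}$$

## 3 Slow Mixing Above the Threshold

**Lemma 1.** *Let $v<2$ and $B_r(f)\subseteq W$. Under $\phi_W^1$, and hence under every law that it dominates, $\mathcal C_f$ reaches distance $r$ from $f$ with probability at most $Ce^{-cr}$.*

*Proof.* We follow Duminil-Copin, Raoufi and Tassion [8]. Let $E_r(f)$ be the event in question and put $\vartheta_r(v)=\phi^1_{B_{2r}}(E_r(o))$. Regard sites as edges of the lattice containing $o$. Lemma 3.2 of [8] states that every monotonic measure satisfies
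$$\sum_s\operatorname{Cov}(\mathbf 1_{E_r(o)},\rho_s)\ge\frac{r\operatorname{Var}(\mathbf 1_{E_r(o)})}{4\max_{|f-o|\le r}\sum_{j<r}\mathbb P(E_j(f))}.$$
For $\phi^1_{B_{2r}}$ the left side is $v\vartheta_r'$. Also $\mathbb P(E_j(f))\le\vartheta_j$ for $j\le r/2$, and $1-\vartheta_r\ge c$. Hence $\vartheta_r'\ge cr\vartheta_r/\sum_{j<r}\vartheta_j$ on compact intervals of $v$. By [8, Lemma 3.1], this inequality gives a threshold $v_c$. Below it $\vartheta_r$ decays exponentially, and above it $\lim_r\vartheta_r=\phi^1(\mathcal C_o\text{ is infinite})$ is positive.

Suppose $v_c<2$, and choose $v\in(v_c,2)$ with $\phi^0=\phi^1$. The open dark diagonals percolate. Since $4/v>v_c$, duality shows that the closed light diagonals percolate too. By ergodicity and the Burton–Keane argument, each family almost surely has exactly one infinite component. By [8, Theorem 1.5], no translation-invariant FKG measure on a planar lattice has unique infinite components in both the configuration and its dual. Thus $v_c\ge2$. ∎

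*Proof of Theorem 1.* Let $L'$ be the central square of faces of side $\lfloor n/2\rfloor$. A *dark cross* consists of three paths of dark diagonals, each with constant spin. One crosses $L'$ vertically, and the other two cross its top and bottom thirds horizontally. Horizontal and vertical dark crossings share a face, so all dark crosses in a configuration have one common spin. Define light crosses in the same way.

Let $\mathcal W$ contain the configurations that have crosses of both shades with equal spins. Let $\mathcal B$ contain those that have both with opposite spins, and let $\mathcal F$ contain the rest. These sets are invariant under the global sign. Negating $\sigma$ shows that $\pi(\mathcal W)=\pi(\mathcal B)$. One move leaves a horizontal path of each shade intact, so it cannot lead from $\mathcal W$ to $\mathcal B$.

Open paths have constant spin. On $\mathcal F$, one of the six required crossings therefore has no open realization. By planarity, $L'$ then contains a path of closed diagonals of diameter at least $cn$. As $4/(\gamma-1)<2$, duality and Lemma 1 give $\pi(\mathcal F)\le Cn^2e^{-cn}$. The conductance bound [13] yields $t_{\rm mix}\ge\pi(\mathcal W)/(4\pi(\mathcal F))\ge e^{cn}$ for large $n$.

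For the upper bound, join any two spin configurations by correcting the faces row by row. The weight of an intermediate configuration times that of the complementary one is within a factor $e^{O(n)}$ of the product of the endpoint weights. These canonical paths thus have congestion $e^{O(n)}$, which gives $t_{\rm mix}\le e^{Cn}$ [13]. ∎

## 4 Smoothness of the Pressure

We need to know that $\psi$ is smooth away from $v=2$. The pressure was computed by Baxter [4], under assumptions about the zeros of certain eigenvalues. We include a proof of the case we need. It uses his commuting transfer matrices and his $TQ$ method, and locates the zeros by a Lee–Yang argument as in [3, 20].

In this section $\gamma>3$, the letters $a,b,c,d$ denote vertex weights, and
$$G=\gamma^2-1>8,\qquad \mu=(\gamma-1)^2,\qquad\lambda=\mu-4>0.$$

Consider a cyclic row of $N=4k$ sites with evenly colored edges. A site has weight

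- $a$ if its four edges have the same color;
- $b$ if left = right ≠ top = bottom;
- $c$ if left = top ≠ right = bottom;
- $d$ if left = bottom ≠ right = top.

Let $T(Y,X)$ be the total weight of the row when the black top and bottom edges form the sets $Y$ and $X$. We restrict to sets of even size. For $\theta\in\mathbb C$, let $T_\theta$ have weights satisfying
$$ab=\gamma,\qquad cd=1,\qquad a^2+b^2=\gamma^2+1-\theta,\qquad c^2+d^2=2-\theta.$$
Our model is $T_0$, with weights $(\gamma,1,1,1)$. This matrix is positive. Let $w$ be its Perron vector, with $w(\emptyset)=1$.

Transfer matrices with the same values of $ab/cd$ and $(a^2+b^2-c^2-d^2)/cd$ commute [4, Section 10.4]. Hence $T_\theta w=P(\theta)w$, where $P(\theta)=\sum_XT_\theta(\emptyset,X)w(X)$. Each $T_\theta(\emptyset,X)$ has the form $a^ib^j+a^jb^i$ with $i+j=N-|X|$. So $P$ is a monic polynomial of degree $2k$. Boundary conditions do not affect the pressure, and therefore
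$$\psi(\gamma-1)=\lim_{N\to\infty}N^{-1}\log P(0).$$

Put $\mathcal Y(x,y)=\sum_Xw(X)x^{N-|X|}y^{|X|}$.

**Lemma 2.** *There are a constant $C_0>0$ and a monic polynomial $Q$ of degree $k$, with all roots in $[0,4]$, such that $\mathcal Y(x,y)=C_0\kappa^kQ(\theta)$ whenever*
$$(x^2+y^2)^2=\kappa\lambda\theta,\qquad x^2y^2=\kappa(\mu-\theta).\tag{3}$$

*Proof.* The generating polynomial of one site of $T_0$ is $\gamma(1+z_1z_2z_3z_4)+\sum_{i<j}z_iz_j$. Since $\gamma>3$, the zeros of $\gamma z^4+6z^2+\gamma$ lie on the unit circle. By the Grace–Walsh–Szegő theorem, the site polynomial has no zero in the open unit polydisc.

Gluing two edges replaces $A+Bz+B'z'+Dzz'$ by $A+D$. This preserves the absence of zeros, by Asano's contraction lemma and Hurwitz's theorem. So the generating polynomial of $T_0^j\mathbf 1_\emptyset$ has no zero in the polydisc, and in the limit neither does that of $w$. Color symmetry gives $\mathcal Y(x,y)=\mathcal Y(y,x)$, so $\mathcal Y$ vanishes only where $|x|=|y|$.

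Being symmetric and even in each variable, $\mathcal Y$ factors as
$$\mathcal Y(x,y)=\prod_{j=1}^k\big((x^2+y^2)^2-e_jx^2y^2\big).$$
The location of the zeros forces $e_j\in[0,4]$. Substituting (3) gives the roots $e_j\mu/(\lambda+e_j)\in[0,4]$. ∎

**Lemma 3.** *If $\theta+\theta_1+\theta_2=G+4$ and $\theta\theta_1\theta_2=G^2$, then*
$$P(\theta)Q(\theta)=\theta^k\big(\theta_1^kQ(\theta_1)+\theta_2^kQ(\theta_2)\big).$$

*Proof.* By continuity we may take $\theta$ generic. Choose $x,y$ satisfying (3) with $\kappa=1$. Put $U=x^2+y^2$, $E=\mu-\theta$ and $h=a+b$, so that $h^2=E+4\gamma$.

Weight white and black top edges by $x$ and $y$, and mark a black bottom edge at position $j$ by $z_j$. The generating polynomial of the row is $\operatorname{tr}\prod_jM(z_j)$, where
$$M(z)=\begin{pmatrix}ax+byz&cxz+dy\\ dxz+cy&bx+ayz\end{pmatrix}.$$
This matrix has trace $h(x+yz)$ and determinant $(\gamma x^2-y^2)+Gxyz+(\gamma y^2-x^2)z^2$.

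Since $(Ex^2+4y^2)(Ey^2+4x^2)=(\lambda+\theta)^2E$, we can choose $p,q$ with
$$p^2=Ex^2+4y^2,\qquad q^2=Ey^2+4x^2,\qquad pq=-(\lambda+\theta)xy.$$
Set $x_{1,2}=(hx\pm p)/2$ and $y_{1,2}=(hy\pm q)/2$. Then
$$x_1x_2=\gamma x^2-y^2,\qquad y_1y_2=\gamma y^2-x^2,\qquad x_1y_2+x_2y_1=Gxy,$$
so the eigenvalues of $M(z)$ are $x_i+y_iz$.

The matrices $M(z)-(x_1+y_1z)\mathrm{Id}$ form a pencil of singular $2\times2$ matrices, and hence have a common kernel or a common image. The $M(z)$ are therefore simultaneously triangularizable. The generating polynomial equals $\sum_{i=1,2}\prod_j(x_i+y_iz_j)$, and pairing with $w$ gives
$$P(\theta)\mathcal Y(x,y)=\mathcal Y(x_1,y_1)+\mathcal Y(x_2,y_2).$$

It remains to check that $(x_i,y_i)$ satisfies (3) at $\theta_i$ with $\kappa=\theta\theta_i$. The numbers $U_i=x_i^2+y_i^2$ satisfy
$$U_1+U_2=(G+4-\theta)U,\qquad U_1U_2=(x_1x_2-y_1y_2)^2+(Gxy)^2=G^2\lambda.$$
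After relabeling $\theta_1,\theta_2$ if necessary, $U_i=\theta_iU$. This gives the first equation of (3).

For the second, we claim that $xy\,x_iy_i=(\gamma+1)\mu-\theta\theta_i$. Summed over $i$, both sides equal $E(2\gamma+2-\theta)$. The difference of the two claims reads $xyU(xq+yp)=-2\theta(xp+yq)$, which follows from
$$(xp+yq)^2=\lambda E(\theta-4),\qquad(xp+yq)(xq+yp)=2xyU(4-\theta).$$
The relations among $\theta,\theta_1,\theta_2$ also give
$$\big((\gamma+1)\mu-\theta\theta_i\big)^2=\theta\theta_i(\mu-\theta)(\mu-\theta_i).$$
Squaring the claim now yields $x_i^2y_i^2=\theta\theta_i(\mu-\theta_i)$. ∎

**Lemma 4.** *The pressure $\psi$ is real analytic on $(0,2)$ and on $(2,\infty)$.*

*Proof.* For $t\in(0,4]$, the roots of $\theta^2-(G+4-t)\theta+G^2/t$ are complex conjugates with real part greater than 4. They coincide at $t=4$ and tend to $\infty$ as $t\to0$. Together with $\infty$ they trace a Jordan curve $\Gamma$. Let $\mathcal D$ be the side of $\Gamma$ that contains $[0,4]$.

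For $\theta\in\Gamma$, Lemma 3 applies with $\{\theta_1,\theta_2\}=\{\bar\theta,t\}$. We have
$$t/|\theta|=t^{3/2}/G\le8/G<1,\qquad|\theta-4|^2=(G-2t)^2/t\ge(4-t)^2.$$
The function $|\theta-z|^2-(t-z)^2$ is affine in real $z$, so it is nonnegative on $[0,4]$. Thus $|Q(t)|\le|Q(\theta)|$, and on $\Gamma$
$$\frac{P(\theta)}{\theta^{2k}}=\frac{\bar\theta^kQ(\bar\theta)}{\theta^kQ(\theta)}\,(1+\epsilon(\theta)),\qquad|\epsilon(\theta)|\le(8/G)^k.$$

As $\theta$ travels up $\Gamma$, with $\mathcal D$ on its left, $\arg(\theta-z)$ increases by $\pi$ for each $z\in[0,4]$. So $P(\theta)/\theta^{2k}$ has winding number $-2k$. Its pole at 0 has order $2k$, and hence it has no zero in $\mathcal D$.

Let $\varphi$ map $\mathcal D$ conformally onto the unit disc with $\varphi(0)=0$. Apply the maximum principle to $P(\theta)(\varphi(\theta)/\theta)^{2k}$ and to its reciprocal. This gives $P(0)|\varphi'(0)|^{2k}\to1$, so $e^{2\psi(\gamma-1)}=1/|\varphi'(0)|$.

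To compute $\varphi'(0)$, let $\zeta$ be the root in the unit disc of $\theta=\gamma^2+1-\gamma(\zeta+1/\zeta)$. It is holomorphic off $[\mu,(\gamma+1)^2]$, and this segment misses $\overline{\mathcal D}$ because $\mu>G/2$. The function $I=\zeta(\gamma-\zeta)^2/\theta$ vanishes at $\infty$. Its only pole is a simple one at 0, with residue $G^2/\gamma^3$. It satisfies
$$I+\frac1I=2+J(\theta),\qquad J(\theta)=\frac{(\mu-\theta)(\gamma+1-\theta)^2}{\gamma^3\theta}.$$

The three solutions of $J=\text{const}$ have sum $G+4$ and product $G^2$. On $\Gamma$, therefore, $J(\theta)=J(t)$ ranges over $[J(4),\infty]$. So $I(\Gamma)=[0,I_*]$, where $I_*\in(0,1)$ solves
$$I_*+\frac1{I_*}=2+\frac{(\gamma+1)(\gamma-3)^3}{4\gamma^3}.$$
By the argument principle, $I$ maps $\mathcal D$ conformally onto the complement of this segment, whose capacity is $I_*/4$. Hence
$$e^{2\psi(\gamma-1)}=\frac{4G^2}{\gamma^3I_*}.$$
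This is analytic for $\gamma>3$, and (2) covers $v<2$. ∎

## 5 Boundary Influence on Clusters

Fix $v\in(0,2)$. A law on configurations of $\mathbb Z^2$ is *Gibbs in $W$* if, given the sites outside $W$, it equals $\phi_W^\xi$ for the partition $\xi$ induced by open paths outside $W$. Free measures and wired measures on boxes are Gibbs once extended by closed and open sites, respectively. The measure $\phi:=\phi^1$ is Gibbs in every finite set, since its clusters are finite.

Fix a corner $s_0$ of $o$ and put
$$D(r)=\phi^1_{B_r}(\rho_{s_0})-\phi^0_{B_r}(\rho_{s_0}),\qquad D(0)=1.$$
This function is nonincreasing. To show that it decays exponentially, we first bound disagreements of clusters linearly by disagreements of sites.

**Lemma 5.** *Let $\rho\subseteq\rho'$ be a coupling of two laws that are Gibbs in $B_R(f)$, and let $\delta_s=\mathbb P(\rho_s\ne\rho_s')$. Then*
$$\mathbb P(\mathcal C_f\ne\mathcal C_f')\le C\sum_se^{-c|s-f|}\delta_s+Ce^{-cR}.$$

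*Proof.* Write $p_g=\mathbb P(\mathcal C_g\ne\mathcal C_g')$, where clusters are compared as graphs. Suppose $|g-f|\le R/2$. Let $X_i$ count the edges of the cluster of $g$ in the configuration restricted to $B_i(g)$. With $j=\lfloor R/4\rfloor$, Lemma 1 gives
$$p_g\le\mathbb E[X_j(\rho')-X_j(\rho)]+Ce^{-cR}.$$

The increment $X_{i+1}-X_i$ is at most $Ci^2$, and it vanishes unless the cluster reaches distance $i$. Its conditional expectation given the outside of $B_{i+1}(g)$ is thus at most $Ce^{-ci}$. This conditional expectation is the same for $\rho$ and $\rho'$ if they induce the same boundary condition. They do so whenever $\mathcal C_h=\mathcal C_h'$ for all $h\in\partial B_{i+1}(g)$. Telescoping from a fixed index $J$ gives
$$p_g\le CJ^2\sum_{s\in B_J(g)}\delta_s+C\sum_{|h-g|>J}e^{-c|h-g|}p_h+Ce^{-cR},$$
with constants independent of $J$.

Multiply by $e^{-c|g-f|/2}$ and sum over all $g$, using $p_g\le1$ when $|g-f|>R/2$. For large $J$, the middle term contributes at most half of the left side. Rearranging proves the lemma. ∎

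If $j-1<|s-f|<j\le R$, then $\delta_s\le D(R-j)$. So for suitable constants $C_1,c_1$, the probability in Lemma 5 is at most
$$A(R):=C_1\sum_{j=0}^Re^{-c_1j}D(R-j).\tag{4}$$

The next lemma adapts a surface tension bound of Aizenman and Peled [1].

**Lemma 6.** *If $\nu$ and $\nu'$ are Gibbs in $B_{3r}$, then $\nu(\omega)\le e^{16rA(r)}\nu'(\omega)$ for every configuration $\omega$ on $B_r$.*

*Proof.* Let $\Pi$ be the partition of $\partial B_{2r}$ induced by open paths inside $B_{2r}$. On $B_{2r}$, the density of either law with respect to the free measure is a positive combination of the functions $2^{k^\xi-k^0}$. It depends only on $\Pi$, and merging two classes multiplies it by a factor in $[1,2]$. So $g=\log(d\nu/d\nu')$, taken on $B_{2r}$, changes by at most $\log2$ per merge.

Since relative entropy is nonnegative,
$$\log\frac{\nu(\omega)}{\nu'(\omega)}\le\nu[g\mid\omega]\le\nu[g\mid\omega]-\nu'[g].$$
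Both $\nu(\cdot\mid\omega)$ and $\nu'$ are Gibbs in $B_{3r}\setminus B_r$, and both dominate the free measure on that annulus. Couple each monotonically with this free measure. The number of merges separating the two partitions is at most the number of $f\in\partial B_{2r}$ whose clusters differ. By (4), its mean is at most $8rA(r)$ in each coupling. ∎

**Lemma 7.** *$D(r)\le Ce^{-cr}$.*

*Proof.* By Lemma 4, and because $\psi(ve^t)$ is Lipschitz in $t$, there are $m$ and $K$ such that $\psi(ve^t)-\psi(v)\le mt+Kt^2$ for all real $t$. Let $S=|\rho\cap B_r|$. Tile a large box by copies of $B_r$, apply the FKG inequality, and let the box grow. This gives
$$\log\phi[e^{tS}]\le|B_r|\,(mt+Kt^2).\tag{5}$$
In particular $\phi(\rho_s)=m$ and $\operatorname{Var}_\phi S\le2K|B_r|$. Covariances are nonnegative, so
$$\sum_s\operatorname{Cov}_\phi(\rho_{s_0},\rho_s)<\infty.\tag{6}$$
Let $\nu$ be the free or the wired measure on $B_{3r}$, and let $\Phi$ be its density on $B_r$ with respect to $\phi$.

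*Step 1: $rD(r)$ is bounded.* By Jensen's inequality, Lemma 6 and (5),
$$t\big(\nu[S]-m|B_r|\big)\le16rA(r)+K|B_r|t^2.$$
Optimizing over $t$ gives $|\nu[S]-m|B_r||\le Cr\sqrt{rA(r)}$. The two choices of $\nu$ give values of $\nu[S]$ that differ by at least $|B_r|D(5r)$. Also $A(2r)\le C(D(r)+e^{-cr})$. Hence $b(r)=rD(r)$ satisfies
$$b(10r)\le C\sqrt{b(r)+1}.$$
So $b$ is bounded along powers of 10, and hence everywhere, by monotonicity of $D$. Lemma 6 now gives $\Phi\le C$.

*Step 2: $rD(r)\to0$.* We control dependence by covariances, in the spirit of Newman [17]. For $s\in B_{r/2}$,
$$\nu(\rho_s)-m=m(1-m)\big(\phi[\Phi\mid\rho_s=1]-\phi[\Phi\mid\rho_s=0]\big).$$
The two conditioned laws are ordered, and they are Gibbs away from $s$. The bounded function $\Phi$ is determined by the clusters of the faces in $\partial B_r$. Lemma 5 therefore gives
$$|\nu(\rho_s)-m|\le C\sum_{f\in\partial B_r}\Big(\sum_{s'}e^{-c|s'-f|}\operatorname{Cov}_\phi(\rho_s,\rho_{s'})+e^{-cr}\Big).$$

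Sum over $s\in B_{r/2}$. The terms with $|s'-f|>r/4$ contribute an exponentially small amount. All other terms have $|s-s'|\ge r/4$, so they involve only a tail of the series (6). The total is $o(r)$. Thus $r^2D(5r)=o(r)$.

*Step 3: exponential decay.* This is a finite-size argument as in [15]. Couple the free and wired measures on $B_{r+R}$ monotonically. By (4), they induce different boundary conditions on $B_r$ with probability at most $8rA(R)$. Hence
$$D(r+R)\le8rD(r)A(R).$$
Using Step 2, fix $r$ with $8rD(r)\,C_1\sum_{j\ge0}e^{-c_1j/2}\le1/2$. Choose $0<c\le c_1/2$ with $e^{cr}\le2$. Induction on $R$ gives $D(R)\le2e^{-cR}$. ∎

Fixed boundary spins forbid certain connections. Accordingly, call a law on $W$ *admissible* if it is some $\phi_W^\xi$ conditioned on specified pairs of classes not being connected. Such a law is dominated by $\phi_W^1$. Its conditional law on a subset of $W$, given the other sites, is again admissible.

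For a finite set $\Delta$ of faces and a function $d:\Delta\to\mathbb N$, put
$$W_a=\bigcup_{f\in\Delta}B_{a\,d(f)}(f).$$
We write $\varepsilon$ for any quantity bounded by $C\sum_{f\in\Delta}e^{-c\,d(f)}$. In proving such a bound on a probability, we may assume that every $d(f)$ is large.

**Lemma 8.** *Fix $0<a<b\le1$ and an admissible law on a set containing $W_b$.*

1. *The probability that some cluster meets both $F(W_a)$ and $\partial W_b$ is $\varepsilon$.*
2. *The marginal on $W_a$ is within total variation distance $\varepsilon$ of that of $\phi$.*

*Proof.* Part 1 follows from Lemma 1 and a union bound.

For part 2, fix $a'\in(a,b)$ and reveal the sites outside $W_{a'}$. Except with probability $\varepsilon$, no revealed open path joins $\partial W_b$ to $F(W_{a'})$. The forbidden connections then impose no constraint inside $W_{a'}$. So the conditional law lies between $\phi^0_{W_{a'}}$ and $\phi^1_{W_{a'}}$, as does the marginal of $\phi$. By Lemma 7, a monotone coupling of these two extremes disagrees somewhere in $W_a$ with probability $\varepsilon$. ∎

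## 6 Boundary Influence on Spins

For a finite set $\Lambda$ of faces of $\mathbb Z^2$, let $\pi_\Lambda^x$ be the measure with the weights (1) and with the spins outside $\Lambda$ fixed to $x$. This section proves the following weak spatial mixing property.

**Lemma 9.** *Let $0<\gamma<3$, and suppose that the faces outside $\Lambda$ are connected through shared edges. Let $d(f)$ be the distance from $f$ to those faces. For all $\Delta\subseteq\Lambda$ and all $x,x'$, the marginals of $\pi_\Lambda^x$ and $\pi_\Lambda^{x'}$ on $\Delta$ are within total variation distance $C\sum_{f\in\Delta}e^{-c\,d(f)}$.*

*Proof for $1\le\gamma<3$.* At $\gamma=1$ the spins are independent. Otherwise expand (1) with $v=\gamma-1$. Given the sites outside $W_{1/2}$, the law of $\rho$ is admissible. By Lemma 8, with probability $1-\varepsilon$ we can make the two configurations agree on $W_{1/4}$, with no cluster of a face of $\Delta$ reaching $\partial W_{1/4}$. Give these clusters the same signs. ∎

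### 6.1 Freeing one layer

For the rest of this section, $0<\gamma<1$. Negate the spins in every second column, which changes every agreement along a diagonal to a disagreement and conversely. Let $\mathrm d\sigma$ be the set of sites whose dark diagonal joins unequal spins, and define $\mathrm d\tau$ similarly. The weight becomes $\gamma^{|\mathrm d\sigma\cap\mathrm d\tau|}$.

Given $\sigma$, the spins $\tau$ form a ferromagnetic Ising model on the light diagonals through $\mathrm d\sigma$. Let $\eta$ be its usual random-cluster configuration, which keeps each site of $\mathrm d\sigma\setminus\mathrm d\tau$ independently with probability $1-\gamma$. Paths in $\eta$ always use light diagonals. In the joint law of $(\sigma,\tau,\eta)$, a site $s$ has weight
$$\gamma^{\mathbf 1[s\in\mathrm d\sigma]}\ \text{ if }s\notin\eta,\qquad(1-\gamma)\mathbf 1[s\in\mathrm d\sigma\setminus\mathrm d\tau]\ \text{ if }s\in\eta.\tag{7}$$

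Let $U$ be a finite set of light faces with *no holes*, meaning that no cycle of diagonals in $U$ surrounds a light face outside $U$. Let $W(U)$ be the set of sites whose light diagonal has both ends in $U$. A *half-free measure* uses the weights (7) on $W(U)$. All spins of $U$ are free, as are the dark spins whose four neighboring faces lie in $U$. The other dark spins are pinned to arbitrary values.

We now sample a half-free measure from the clusters of Section 5, using a form of the duality between the 8-vertex and Ashkin–Teller models [21]. Put $u=(1-\gamma)/(1+\gamma)$. Give weight $u^{|\rho|}$ to each triple $(\rho,\alpha,H)$ such that

- $\rho\subseteq W(U)$;
- $\alpha$ is a dark spin configuration that has the pinned values and is constant on the dark clusters of $\rho$;
- $H\subseteq\rho$, and the light diagonals of $H$ have even degree at every face.

There are $2^{|\rho|-|U|+k}$ choices of $H$, where $k$ is the number of light clusters. So $\rho$ has an admissible law with parameter $v=2u<2$. Given $\rho$, the signs of the unpinned dark clusters and the restrictions of $H$ to the light clusters are independent and uniform.

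Since $U$ has no holes, $H=\mathrm d\beta$ for a unique dark configuration $\beta$ that equals $+1$ on the pinned faces. Put $\sigma=\alpha\beta$, so that $\mathrm d\sigma$ is the disjoint union of $\mathrm d\alpha$ and $H$. Summing over $\rho$ gives each pair $(\sigma,H)$, with $H\subseteq\mathrm d\sigma$ even, a weight proportional to $u^{|H|}(1+u)^{-|\mathrm d\sigma|}$.

This is exactly the expansion of
$$\sum_\tau\prod_{fg}\frac{1+u\tau_f\tau_g}{1+u},$$
where $fg$ ranges over the light diagonals through $\mathrm d\sigma$. Thus $\sigma$ has its half-free law.

By [12, Theorem 3.5], adding each remaining edge with probability $u$ to an even subgraph with weights $u^{|H|}$ gives the Ising random-cluster measure with edge parameter $2u/(1+u)=1-\gamma$. We therefore obtain $\eta$ by adding to $H$ each site of $\mathrm d\alpha$ with probability $u$. We obtain $\tau$ by giving the $\eta$-clusters independent uniform signs.

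**Lemma 10.**

1. *Fix $0<a<b\le1$. Any two half-free measures whose site sets contain $W_b$ give laws of $(\sigma|_{F(W_a)},\eta\cap W_a)$ within total variation distance $\varepsilon$.*
2. *Under a half-free measure with $B_{2r}(f)\subseteq W(U)$, the $\eta$-cluster of the light face $f$ reaches distance $r$ with probability at most $Ce^{-cr}$.*

*Proof.* Fix $a<a'<a''<b$. By Lemma 8, with probability $1-\varepsilon$ we can make the two copies of $\rho$ agree on $W_{a''}$, with no cluster joining $F(W_a)$ to $\partial W_{a'}$ or $F(W_{a'})$ to $\partial W_{a''}$.

Choose the same $H$ on the light clusters that meet $F(W_{a'})$. The ratio of the two copies of $\beta$ is then constant on each dark cluster that meets $F(W_a)$. These clusters are unpinned, so we can couple their signs to cancel this ratio. Using the same coins for $\eta$ proves part 1.

By part 1, it suffices to prove part 2 for the measure on $B_{2r}(f)$ with all spins free, which is a mixture of half-free measures. There $\eta$ joins $f$ to $g$ with probability $\mathbb E[\tau_f\tau_g]$.

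Now use the construction above with the shades exchanged, so that $\tau=\alpha\beta$. Let $|g-f|=r$. Unless $\mathcal C_f$ reaches distance $r$, it contains neither $g$ nor a pinned face, and its sign makes $\tau_f\tau_g$ average to zero. Lemma 1 and a sum over $g$ finish the proof. ∎

### 6.2 Arbitrary boundary conditions

Take $\Lambda$ as in Lemma 9 and sample $(\sigma,\tau,\eta)$ under $\pi_\Lambda^x$. Let $U$ be the set of light faces of $\Lambda$ that $\eta$ does not join to a face outside $\Lambda$. By the hypothesis on $\Lambda$, the set $U$ has no holes, and every dark face with four neighbors in $U$ lies in $\Lambda$.

Reveal $U$, the restriction of $\eta$ to the complement of $W(U)$, the light spins outside $U$, and the dark spins with a neighbor outside $U$. A site whose light diagonal has just one end in $U$ is not in $\eta$, so its weight (7) involves only revealed spins. Hence *the remaining configuration has a half-free law*. We must show that $U$ is large.

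**Lemma 11.** *Under $\pi_\Lambda^x$, if $f$ is light and $d(f)\ge4R$, then the $\eta$-cluster of $f$ reaches distance $R$ with probability at most $Ce^{-cR}$.*

*Proof.* Call this event $E$, and take $o=f$. By conditioning, we may assume that $\Lambda$ consists of the faces at distance less than $4R$ from $f$. Let $M$ be the largest number of edge-disjoint $\eta$-paths across the annulus $B_{3R}\setminus B_{2R}$.

We first bound $M$ under a half-free measure on $B_{4R}$. Tile the plane by blocks $B_r(g)$ with $r=\lceil\log^2R\rceil$. Call a block that meets the annulus *bad* if $\eta$ joins $F(B_r(g))$ to $\partial B_{2r}(g)$.

Set $h_g(\rho)=1$ if some cluster of $\rho$ joins $F(B_{2r}(g))$ to $\partial B_{4r}(g)$. Otherwise let $h_g(\rho)$ be the conditional probability, given $\rho$, that the block is bad. The function $h_g$ depends only on $\rho\cap B_{4r}(g)$. By Lemmas 8 and 10 its mean is at most $Ce^{-cr}$. By part 2 of Lemma 8, the same bound holds conditionally on the sites outside $B_{8r}(g)$.

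Consider $j$ blocks whose enlargements $B_{8r}(g)$ are disjoint. Given $\rho$, independence across clusters bounds the probability that all are bad by $\prod_gh_g$. Successive conditioning bounds the mean of this product by $(Ce^{-cr})^j$.

If $M>\sqrt R$, then at least $R^{3/2}$ sites lie in bad blocks. So at least $cR^{3/2}/r^2$ bad blocks have disjoint enlargements. A union bound gives, for large $R$,
$$\mathbb P(M>\sqrt R)\le\exp(-cR^{3/2}/\log^4R).$$
This also holds for the measure on $B_{4R}$ with all spins free. Conditioning that measure on its boundary spins, an event of probability at least $e^{-CR}$, gives $\pi_\Lambda^x$. Hence $\pi_\Lambda^x(M>\sqrt R)\le e^{-R}$ for large $R$.

If $M=0$, then $B_{2R}\subseteq W(U)$. Lemma 10 thus gives $\pi_\Lambda^x(E,\,M=0)\le Ce^{-cR}$.

If $M\le\sqrt R$, Menger's theorem lets us make $M=0$ by deleting at most $\sqrt R$ sites of the annulus from $\eta$. This preserves $E$, and by (7) each deletion multiplies the weight by $\gamma/(1-\gamma)$. Counting preimages,
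$$\pi_\Lambda^x(E,\,M\le\sqrt R)\le(CR^2)^{\sqrt R}\,\pi_\Lambda^x(E,\,M=0)\le Ce^{-cR}.\qquad∎$$

*Proof of Lemma 9 for $0<\gamma<1$.* By Lemma 11, under either boundary condition $W_{1/2}\subseteq W(U)$ with probability $1-\varepsilon$. On this event we compare two half-free measures. By Lemma 10, with probability $1-\varepsilon$ we can make $(\sigma,\eta)$ agree on $W_{1/4}$, with no $\eta$-cluster of a face of $\Delta$ reaching $\partial W_{1/4}$. Give these clusters the same signs. ∎

## 7 Rapid Mixing Below the Threshold

In two dimensions, weak spatial mixing implies strong spatial mixing on squares, by a theorem of Martinelli, Olivieri and Schonmann [16]. We give a version of their argument that allows the free boundary of $L$. For a rectangle $V$ of faces of $L$, write $\pi_V^x$ for $\pi$ conditioned on the spins outside $V$.

**Lemma 12.** *Let $0<\gamma<3$, and let $x,x'$ differ only at a face $y\notin V$. On the faces at distance at least $\ell$ from $y$, the laws $\pi_V^x$ and $\pi_V^{x'}$ are within total variation distance $Ce^{-c\sqrt\ell}$.*

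*Proof.* Assume $\ell$ is large, and consider the radii $r_j=\lceil\ell/2\rceil+j\lfloor\sqrt\ell\rfloor$ below $\ell$. Call $j\ge1$ *good* if no side of the square of radius $r_j$ about $y$ is within $\sqrt\ell/3$ of a parallel side of $V$. All but boundedly many $j$ are good.

Suppose $j$ is good and both configurations have been revealed up to distance $r_{j-1}$. Let $\Lambda$ consist of the unrevealed faces that are not in the outermost layer of $V$. It satisfies the hypothesis of Lemma 9. Let $\Gamma_j$ be the set of faces of $V$ at distance $r_j$ from $y$.

For each $i<\sqrt\ell/4$, at most eight faces of $\Gamma_j$ have $d(f)=i$. So for a large constant $K$, Lemma 9 shows that the two conditional laws on $\{f\in\Gamma_j:d(f)>K\}$ are within distance $1/2$. The other $O(K)$ spins of $\Gamma_j$ take any prescribed values with conditional probability bounded below. We can thus make the configurations agree on $\Gamma_j$ with probability at least some constant $\delta>0$.

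The interaction has range one, so after such a success we can couple all later spins identically. There are at least $c\sqrt\ell$ attempts. ∎

*Proof of Theorem 2.* We use Cesi's recursion for entropy [7]. Write $\operatorname{Ent}_V$ for entropy under $\pi_V^x$. Let $K(m)$ be the least constant such that
$$\operatorname{Ent}_Vh\le K(m)\sum_{f\in V}\pi_V^x[\operatorname{Ent}_{\{f\}}h]\tag{8}$$
for all $h\ge0$, all $n$ and $x$, and all rectangles $V$ with sides at most $m$. It is finite, since only finitely many measures occur and all have full support.

Suppose $V$ has sides at most $2\ell^2$ and is the union of two rectangles $V_1,V_2$ that overlap in a strip of width $\ell$. Let $\xi$ and $\zeta$ be configurations on $V\setminus V_1$ and $V\setminus V_2$. If $\zeta'$ differs from $\zeta$ at one face, then $\pi_V^x(\xi,\zeta')/\pi_V^x(\xi,\zeta)$ is a conditional expectation in $V_1\cap V_2$. The function being averaged depends only on spins next to that face, and it is bounded above and away from zero.

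By Lemma 12, this ratio depends on $\xi$ only through a factor $1+O(\ell^4e^{-c\sqrt\ell})$. Changing $\zeta$ one face at a time gives
$$\left|\frac{\pi_V^x(\xi,\zeta)}{\pi_V^x(\xi)\,\pi_V^x(\zeta)}-1\right|\le\epsilon:=C\ell^8e^{-c\sqrt\ell}.$$
For small $\epsilon$, the quasi-factorization inequality of [7] states that such a bound implies
$$\operatorname{Ent}_Vh\le(1+O(\epsilon))\,\pi_V^x[\operatorname{Ent}_{V_1}h+\operatorname{Ent}_{V_2}h].$$

Take $m$ large and $\ell=\lfloor\sqrt m\rfloor$. A side of length in $(m,3m/2]$ can be covered by two intervals of length at most $m$ in at least $\ell/3$ ways, with pairwise disjoint overlaps of width $\ell$. Averaging over these choices, once in each direction, gives
$$K(3m/2)\le\big(1+O(m^{-1/2})\big)K(m).$$
Hence $K=\sup_mK(m)$ is finite.

Apply (8) to all the faces of $L$. By convexity, each step of the spin chain contracts relative entropy by a factor $1-1/(Kn^2)$. The initial relative entropy is $O(n^2)$, so Pinsker's inequality gives mixing in $O(n^2\log n)$ steps. Projecting to orientations cannot increase total variation distance. ∎

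## 8 Conclusions

With free boundary conditions, the local chain on weighted even orientations mixes rapidly for $0<\gamma<3$ and exponentially slowly for $\gamma>3$. This settles the conjecture of [10] and shows that the constant 3 in Theorem 1 cannot be lowered.

Two questions remain. We expect polynomial mixing at $\gamma=3$, but Lemma 1 is not available there. It would also be interesting to treat general 8-vertex weights. Our proof uses the equality of the three Eulerian weights, both in the cluster representation and in the algebra of Section 4.
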